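# When does more frequent trading improve growth optimal investment with costs?

Claude

*Autonomous unpublished manuscript*

## Abstract

Is a growth optimal investor who pays proportional transaction costs better off when the market opens more often? We answer this question for long-only investment in markets whose log prices have stationary, independent, integrable increments. Measure a cost rate $\lambda$, common to all assets, by $\ell=\log\frac{1+\lambda}{1-\lambda}$, and let $\delta\le\Delta$. Consider the excess growth rate of trading every $\Delta$ time units at cost $\ell'$ over trading every $\delta$ time units at cost $\ell$. Its supremum over all such markets, with any number of assets, is exactly
$$\Big(\frac{\ell}{\delta\lfloor\Delta/\delta\rfloor}-\frac{\ell'}{\Delta}\Big)^+ .$$
The formula extends to any periodic calendar in place of the $\delta$-grid. For two grids, whenever the formula is positive, the slower grid already wins in some market with one bond and one Brownian stock. In particular, at equal positive costs, the shorter interval is at least as good in every market if and only if it divides the longer one. Every strict ranking of finitely many intervals that respects divisibility occurs in some Brownian market.

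## 1 Introduction

This paper asks whether an investor who maximizes the growth rate of wealth under proportional costs gains from being allowed to trade more often. The investor is never obliged to trade and pays only for the trades made, so one expects the answer to be yes. It certainly is when the new dates include the old ones. A weekly market, however, does not include the dates of a market that opens every thirty days.

The model is due to Iyengar [10], who proved that it has a stationary optimal policy and nearly optimal control-limit policies. Iyengar also computed the optimal growth rate in a binomial approximation of a Brownian market sampled every $\delta$ time units, and found it to decrease almost linearly in $\delta$. The continuous time problem had been solved by Taksar, Klass and Assaf [17]. The Bellman equation has since been studied in greater generality [16]. Recently Jelito and Stettner [11] treated Lévy log prices with exogenous trading dates, and proved that the value converges when the dates are approximated on fine grids. These results concern a single calendar or a limit of calendars.

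The literature on rebalancing frequency mostly poses a different question. In [5, 6] one chooses how often to steer the portfolio back to a target, and in [8, 9] the whole stake is charged at every update. In such models frequent dates carry a cost by construction. For markets without costs, Kuhn and Luenberger [13] studied the effect of the frequency, and Hsieh, Barmish and Gubner [8] conjectured that the optimal growth rate is nonincreasing in the interval. We know of no earlier general comparison of optimal growth rates with costs on calendars that are not nested.

We consider a long-only investor, and log prices with stationary, independent, integrable increments. The results are the following.

(a) Any periodic calendar with gaps at most $\Delta$ is at least as good as the grid of mesh $\Delta$ with costs multiplied by an explicit factor in $[1,2)$. The factor depends on the calendars but not on the market (Theorem 1).

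(b) For a cost rate common to all assets, we determine exactly the worst-case shortfall of a periodic calendar against a grid, over all markets and all numbers of assets (Theorem 2).

(c) For a bond and a Brownian stock of large volatility, we find the exponential order of the optimal growth rate. The exponent is a sawtooth function of $\delta$ (Theorem 3).

(d) For each fixed number $m\ge2$ of assets and arbitrary cost rates, we characterize when one grid is at least as good as another in every market (Theorem 4). At a fixed positive cost, and with enough stocks, divisibility is the only constraint on strict rankings of grids (Theorem 5).

Several ingredients come from earlier work. The duality in Lemma 2 is a discrete time version of the construction of shadow prices under a ban on short sales [3, 14], combined with the first order condition for log-optimality [1]. Theorem 1 uses Finner's inequality [7]. The ratio of lengths that it produces is familiar as the strong data processing constant for sums of IID variables [12]. The extremal markets in Theorem 2 consist of many independent stocks, as in [15], tuned to the freezing transition of the random energy model [4]. A break-even threshold like the one in Theorem 3 appears in the coin-flipping example of [8].

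Section 2 sets up the model. Section 3 treats general markets and Section 4 treats markets with a bond and a Brownian stock. Section 5 discusses limitations and open problems. Proofs are collected in the Appendix.

## 2 Problem formulation

Time runs through either $\{0,1,2,\dots\}$ or $[0,\infty)$. A *market* with $m$ assets is a random walk or Lévy process $\mathbf Y_t\in\mathbf R^m$ of log prices, with $\mathbf Y_0=0$ and $\mathbf E\|\mathbf Y_t\|_\infty<\infty$. In discrete time this is an IID market. A Brownian market observed at integer times is an IID market, so our examples serve in both settings.

A *calendar* is a set of dates $\mathcal T=\{0=t_0<t_1<\cdots\}$ that is periodic, meaning that $t_{n+p}=t_n+t_p$ for some $p\ge1$ and all $n$. Its price relatives are
$$X_n(i)=\exp\big(Y_{t_n}(i)-Y_{t_{n-1}}(i)\big),$$
and $\mathcal F_n=\sigma(\mathbf X_1,\dots,\mathbf X_n)$. We write $\mathcal T^r=\{t_{r+n}-t_r:n\ge0\}$ for the shifted calendar. The grid $\{0,\delta,2\delta,\dots\}$ is denoted simply by $\delta$.

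In [10], asset $i$ carries a cost rate $\lambda_i\in[0,1)$, and one dollar of asset $i$ converts into $(1-\lambda_i)/(1+\lambda_j)$ dollars of asset $j\neq i$. Multiply the holding in each asset $i$ by $\sqrt{1-\lambda_i^2}$. This changes wealth by a bounded factor, and the conversion rate becomes $e^{-c_{ij}}$, where
$$c_{ij}=\tfrac12(\ell_i+\ell_j)\quad(i\ne j),\qquad c_{ii}=0,\qquad \ell_i=\log\frac{1+\lambda_i}{1-\lambda_i}. \tag{1}$$
More generally, a *cost matrix* is a symmetric nonnegative matrix $c$ with zero diagonal and $c_{ik}\le c_{ij}+c_{jk}$. Its largest entry is $\bar c$. When all off-diagonal entries equal $\ell$, we write $\ell$ in place of $c$.

A *policy* consists of an initial portfolio $\mathbf z_0$ in the unit simplex and $\mathcal F_n$-measurable stochastic matrices $\Pi_n$, $n\ge1$. The entry $\Pi_n(i,j)$ is the fraction of the holding in asset $i$ that is moved to asset $j$ at date $t_n$. The holdings before and after trading, and the wealth, are
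$$x_n(i)=z_{n-1}(i)X_n(i),\qquad z_n(j)=\sum_i x_n(i)\Pi_n(i,j)e^{-c_{ij}},\qquad S_n=\sum_i x_n(i). \tag{2}$$
This is the model of [10] without short sales. With independent lognormal stocks and at most one bond, any short position risks ruin, so the admissibility condition of [10] already excludes short sales.

The optimal growth rate per unit time and the finite horizon value are
$$g(\mathcal T,c)=\sup\,\liminf_{n\to\infty}\frac{\mathbf E\log S_n}{t_n},\qquad v_N(\mathcal T,c)=\sup\,\mathbf E\log S_N,$$
with suprema over all policies.

**Lemma 1** *For every $r\geq 0$, we have $v_N(\mathcal T^r,c)/N\to(t_p/p)\,g(\mathcal T,c)$. The function $c\mapsto g(\mathcal T,c)$ is convex and nonincreasing, and*
$$g(\Delta,c)\ge g(\Delta,c')-\frac1\Delta\max_{i,j}\,(c_{ij}-c'_{ij})^+ . \tag{3}$$

All our upper bounds on growth rates come from duality. Let $(\mathcal G_n)$ be a filtration containing $(\mathcal F_n)$. A *deflator* is an adapted sequence $\mathbf Z_n\in(0,\infty)^m$, with $\mathbf Z_0$ nonrandom, such that for all $i,j,n$
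$$Z_n(j)\le e^{c_{ij}}Z_n(i), \tag{4}$$
$$\mathbf E[X_{n+1}(i)Z_{n+1}(i)\mid\mathcal G_n]\le Z_n(i). \tag{5}$$

**Lemma 2** *Every deflator $(\mathbf Z_n)_{n\le N}$ with $\log\mathbf Z_N$ integrable satisfies*
$$v_N(\mathcal T,c)\le\log\max_iZ_0(i)-\mathbf E\log\min_iZ_N(i). \tag{6}$$
*Some policy attains $v_N(\mathcal T,c)$. If $S_N^*$ is its wealth, there is a deflator for $(\mathcal F_n)$ with $Z_0(i)=1$ and $Z_N(i)=1/S_N^*$ for all $i$.*

## 3 Results for general markets

The comparison of a calendar $\mathcal T$ with the grid $\Delta$ depends on a single number. For $t\in\mathcal T$, let $f(t)$ be the last date of $\mathcal T$ that is at most $t+\Delta$. Define the *stride*
$$\tau=\tau(\mathcal T,\Delta)=\lim_{j\to\infty}f^j(0)/j .$$
It is the average step of someone who moves through $\mathcal T$ in the longest possible steps of length at most $\Delta$. The limit exists because the orbit $f^j(0)$ is eventually periodic modulo $t_p$.

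We have $\tau=0$ exactly when some gap of $\mathcal T$ exceeds $\Delta$. Otherwise $f^2(t)>t+\Delta$ for all $t$, so $\Delta/2<\tau\le\Delta$. For a grid,
$$\tau(\delta,\Delta)=\delta\lfloor\Delta/\delta\rfloor .$$

**Theorem 1** *Suppose $\tau=\tau(\mathcal T,\Delta)>0$. Then in every market, and for every cost matrix $c$,*
$$g(\mathcal T,c)\ \ge\ g\Big(\Delta,\frac{\Delta}{\tau}\,c\Big). \tag{7}$$
*Consequently, for every cost matrix $c'$,*
$$g(\Delta,c')-g(\mathcal T,c)\ \le\ \max_{i,j}\Big(\frac{c_{ij}}\tau-\frac{c'_{ij}}\Delta\Big)^+ . \tag{8}$$

The investor on $\mathcal T$ cannot in general imitate the investor on the grid, so the proof works with deflators. Each period of the grid is covered evenly by overlapping windows whose lengths are gaps of a subcalendar of $\mathcal T$. The windows carry many dependent copies of the faster market. A product of powers of their optimal deflators is a deflator for the grid.

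For $c=0$, Theorem 1 reduces to monotonicity in $\delta$, which is the inequality conjectured in [8], here for positive prices. Our subject is positive costs, where monotonicity fails and (8) measures the failure exactly.

**Theorem 2** *Fix $\mathcal T$, $\Delta$ and $\ell,\ell'\ge0$, and let $\tau=\tau(\mathcal T,\Delta)$. Then*
$$\sup\big[g(\Delta,\ell')-g(\mathcal T,\ell)\big]=\begin{cases}\Big(\dfrac\ell\tau-\dfrac{\ell'}\Delta\Big)^+,&\tau>0,\\[2mm] +\infty,&\tau=0,\end{cases}$$
*where the supremum is over all $m\ge1$ and all markets with $m$ assets. The supremum is unchanged if the assets are required to be independent, identically distributed geometric Brownian motions.*

The idea behind the extremal markets is as follows. Take $m$ independent stocks with zero expected return and variance rate $2\log m/T_0$, where $T_0$ is slightly larger than $\Delta$. For large $m$, an equally weighted portfolio that is left alone keeps its value until time $T_0$ and then collapses. Every dollar must therefore be moved at intervals of at most $\Delta$, and each move costs $\ell$. On the calendar $\mathcal T$ this takes $1/\tau$ moves per unit time.

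**Corollary 1** *Let $\ell>0$. Then $g(\mathcal T,\ell)\ge g(\Delta,\ell)$ in all markets, with any number of assets, if and only if $\mathcal T$ contains an infinite arithmetic progression with difference $\Delta$.*

For example, let $\Delta$ be thirty days. Trading once a week and trading on every weekday both have stride 28 days. At $\lambda=1\%$, the worst-case shortfall of either calendar is $\ell(1/28-1/30)$ per day, or about 1.7% a year.

The shortfall can also be bounded by what the investor on the grid loses to costs in the given market.

**Corollary 2** *If $\tau>0$, then in every market*
$$g(\Delta,0)-g(\mathcal T,c)\le\frac\Delta\tau\,\big[g(\Delta,0)-g(\Delta,c)\big].$$
*For each common cost $\ell>0$, no factor smaller than $\Delta/\tau$ works for all markets and all $m$.*

**Remark 1** Theorem 1 needs the ban on short sales. Consider three costless assets whose one-period price relatives are $(4,\frac14,1.2)$ or $(\frac14,4,1.2)$ with equal probability, and allow the margin $M>1$ of [10]. Over two periods, the probabilities $(q,1-2q,q)$ with $q=0.44/14.0625$ give all three assets the same mean. Hence the growth rate for $\delta=2$ is bounded uniformly in $M$. Over three periods, the portfolio $(\Lambda/2,\Lambda/2,1-\Lambda)$ with $\Lambda=M/(M-1)$ is admissible and returns at least $(2.125-1.728)\Lambda$. So $\delta=3$ beats $\delta=2$ when $M$ is close to 1.

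## 4 Two asset markets

The extremal markets of Theorem 2 have many assets. For grids, the reversal already occurs in the sampled Brownian market of [10], where a costless bond has price 1 and a stock follows
$$dP(t)=P(t)\big(\mu\,dt+\sigma\,dB(t)\big),\qquad\mu>0. \tag{9}$$
Let the stock carry cost rate $\lambda$, and put $\ell=\log\frac{1+\lambda}{1-\lambda}$. A purchase recovers its round trip cost in expectation after the *break-even time* $H=\ell/\mu$. The first trading date after that time is
$$H(\delta)=\delta\big(\lfloor H/\delta\rfloor+1\big).$$

**Theorem 3** *Fix $\mu$, $\lambda$ and $\delta$, and suppose that $H/\delta$ is not a positive integer. Then*
$$\lim_{\sigma\to\infty}\frac{2}{\sigma^2}\log g(\delta,c)=-H(\delta).$$
*More generally, consider the bond and finitely many independent stocks of the form (9), with drifts $\mu_j>0$, rates $\lambda_j$ and variance rates $w_j\sigma^2$, where $w_j>0$. If no $H_j/\delta$ is a positive integer, where $H_j=\ell_j/\mu_j$, then the limit is $-\min_jw_jH_j(\delta)$.*

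As $\delta$ increases from $H/(k+1)$ to $H/k$, the exponent $H(\delta)$ climbs from $H$ to $H(k+1)/k$, and then it drops back to $H$. Thus, for any fixed $\mu>0$ and $\lambda>0$, the function $\delta\mapsto g(\delta,c)$ rises and falls as many times as we please once $\sigma$ is large enough.

Combining Theorems 1 and 3 gives the complete order on grids and costs.

**Theorem 4** *Fix $m\ge2$, intervals $\delta,\Delta$, and $m\times m$ cost matrices $c,c'$. Then $g(\delta,c)\ge g(\Delta,c')$ in every market with $m$ assets if and only if*
$$\delta\le\Delta\qquad\text{and}\qquad c_{ij}\le\frac{\lfloor\Delta/\delta\rfloor}{\Delta/\delta}\,c'_{ij}\quad\text{for all }i,j. \tag{10}$$
*If (10) fails, there are markets with one Brownian stock and $m-1$ nonrandom assets in which both growth rates are positive and $g(\Delta,c')/g(\delta,c)$ is arbitrarily large.*

If $c=c'\ne0$, condition (10) says that $\delta$ divides $\Delta$. If a market that opens every three days is to open every two days instead, its costs $c_{ij}$ must fall by a third to rule out a loss of growth.

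Divisibility is also the only constraint on several intervals at once.

**Theorem 5** *Fix $\lambda>0$ and distinct intervals $\delta_1,\dots,\delta_n$. There is a market consisting of a costless bond and $n$ independent Brownian stocks, each with cost rate $\lambda$, in which*
$$g(\delta_1,c)>g(\delta_2,c)>\dots>g(\delta_n,c)$$
*if and only if no $\delta_i$ divides any $\delta_j$ with $j<i$.*

## 5 Conclusion

With proportional costs, a faster calendar need not give a long-only investor faster growth. At a common positive cost, a periodic calendar is at least as good as a grid in all markets only when it contains a translate of that grid. In general, the stride determines both the worst-case loss and the reduction in costs that removes it.

The examples are extreme. They need large volatility, and in the two asset examples the growth rates are exponentially small, although their ratios are large. We have not determined the largest absolute shortfall for a fixed number of assets. Nor have we decided whether $g(\delta,c)$ is monotone in the particular market $\mu=\sigma^2/2$ used in the experiments of [10]. Finally, one of our two calendars is always a grid, and the comparison of two irregular calendars remains open.

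## Appendix

### Proof of Lemma 1

By (2), $|\log(S_{n+1}/S_n)|\le\bar c+\|\log\mathbf X_{n+1}\|_\infty$, so the increments of $\mathbf E\log S_n$ are uniformly bounded. Any holdings can be converted to any portfolio $\mathbf z$ while keeping at least a fraction $e^{-\bar c}$ of the wealth: take $\Pi(i,j)$ proportional to $z(j)e^{c_{ij}}$. Concatenating policies gives the first inequality below, and conditioning on $\mathcal F_r$ gives the second:
$$v_r(\mathcal T,c)+v_N(\mathcal T^r,c)-\bar c\ \le\ v_{r+N}(\mathcal T,c)\ \le\ v_r(\mathcal T,c)+v_N(\mathcal T^r,c).$$
Since $\mathcal T^p=\mathcal T$, the sequence $k\mapsto v_{kp}(\mathcal T,c)$ is subadditive, so $v_{kp}/(kp)$ has a finite limit $\gamma$. The display then gives $v_N(\mathcal T^r,c)/N\to\gamma$ for every $r$.

Clearly $(t_p/p)g\le\gamma$. Repeating a nearly optimal $kp$-period policy gives $(t_p/p)g\ge(v_{kp}-\bar c)/(kp)$. Hence $(t_p/p)g=\gamma$.

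Expanding (2) gives
$$S_N=\sum_{i_1,\dots,i_N}z_0(i_1)\prod_{n=1}^{N-1}\Pi_n(i_n,i_{n+1})e^{-c_{i_ni_{n+1}}}\prod_{n=1}^NX_n(i_n). \tag{11}$$
For a fixed policy, $\log S_N$ is therefore convex and nonincreasing in $c$. It falls by at most $N\max_{i,j}(c_{ij}-c'_{ij})^+$ when $c'$ is replaced by $c$. These properties pass to $v_N$ and then to $g$. ∎

### Proof of Lemma 2

By (2) and (4), $\mathbf Z_n^T\mathbf z_n\le\mathbf Z_n^T\mathbf x_n$. By (5), $\mathbf E[\mathbf Z_{n+1}^T\mathbf x_{n+1}\mid\mathcal G_n]\le\mathbf Z_n^T\mathbf z_n$. Hence $\mathbf E[S_N\min_iZ_N(i)]\le\max_iZ_0(i)$, and Jensen's inequality gives (6).

For existence, put $R_n=\prod_{s\le n}\max_iX_s(i)$, and describe a policy by $\mathbf z_0$ and the variables $x_n(i)\Pi_n(i,j)/R_n\in[0,1]$. These descriptions form a convex set that is closed under almost sure convergence, and $S_N$ is linear on it. By weak compactness in $L^2$ and Mazur's lemma, suitable convex combinations of the tails of a maximizing sequence converge almost surely. They are still maximizing, by concavity. Since $\log S_N\le\log R_N\in L^1$, Fatou's lemma shows that the limit is optimal.

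For any policy and any $t\in(0,\frac12]$, convexity of the set and optimality give
$$\mathbf E\,\frac1t\log\big(1+t(S_N/S_N^*-1)\big)\le0 .$$
The integrand is at least $-2\log2$ and increases to $S_N/S_N^*-1$ as $t\downarrow0$. Thus
$$\mathbf E[S_N/S_N^*]\le1. \tag{12}$$

Set $Z_N(i)=1/S_N^*$ and $Z_0(i)=1$, and define backwards
$$\bar Z_n(j)=\mathbf E[X_{n+1}(j)Z_{n+1}(j)\mid\mathcal F_n]\quad(0\le n<N),\qquad Z_n(i)=\max_je^{-c_{ij}}\bar Z_n(j)\quad(1\le n<N).$$
The triangle inequality for $c$ gives (4). The choice $j=i$ gives (5) for $n\ge1$.

Consider the policy that starts in asset $j$ and at each date moves its whole holding to an asset attaining the maximum above. It has $\mathbf E[S_N/S_N^*]=\bar Z_0(j)$. So (12) gives (5) for $n=0$. Finally, iterating (5) gives $\mathbf E[e^{Y_{t_n}(i)}Z_n(i)]\le1$, so all $Z_n(i)$ are finite almost surely. ∎

### Proof of Theorem 1

From some point on, the orbit $f^j(0)$ is a translate of a periodic calendar whose gaps are at most $\Delta$ and have mean $\tau$. The investor may ignore all other dates, and an initial segment does not affect the growth rate. It therefore suffices to prove (7) for a calendar $\mathcal T$ with periodically repeated gaps $d_1,\dots,d_p\le\Delta$, where $\tau$ now denotes their mean.

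We use Finner's inequality [7] in the following form. Let $\xi_1,\dots,\xi_b$ be independent random vectors. Let $F_\alpha\ge0$ be finitely many random variables, where $F_\alpha$ is a function of $(\xi_l)_{l\in I_\alpha}$. If each $l$ belongs to exactly $A$ of the sets $I_\alpha$, then
$$\mathbf E\prod_\alpha F_\alpha^{1/A}\le\prod_\alpha(\mathbf EF_\alpha)^{1/A}. \tag{13}$$

*Step 1: commensurable gaps.* Suppose that $d_n=a_nh$ and $\Delta=bh$, with integers $1\le a_n\le b$. In discrete time this holds with $h=1$. Put $A=a_1+\dots+a_p$, so that $pb/A=\Delta/\tau$.

Split the $n$th period of the grid into $b$ pieces of length $h$, with log price increments $\xi_{n,l}$ indexed by $l\in\mathbf Z/b\mathbf Z$. Let $\mathcal G_n$ be generated by the increments in the first $n$ periods. For $0\le r<p$ and $s\in\mathbf Z/b\mathbf Z$, define
$$\mathbf X_n^{r,s}=\exp\big(\xi_{n,s+1}+\dots+\xi_{n,s+a_{r+n}}\big).$$
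Here and below, operations on vectors are coordinatewise. For each $(r,s)$, the sequence $(\mathbf X_n^{r,s})_{n\ge1}$ has the law of the price relatives on $\mathcal T^r$.

For fixed $n$, each $\xi_{n,l}$ occurs in exactly $\sum_ra_{r+n}=A$ of these $pb$ windows. The price relatives on the grid are therefore
$$\mathbf X_n'=\prod_{r,s}(\mathbf X_n^{r,s})^{1/A}.$$

Fix $N$. The deflator that Lemma 2 provides for $(\mathcal T^r,c)$ is a sequence of functions of the price relatives. Evaluate it on the copy $\mathbf X^{r,s}$, call the result $\mathbf Z^{r,s}$, and set
$$\mathbf Z_n'=\prod_{r,s}(\mathbf Z_n^{r,s})^{1/A}.$$
Multiplying the inequalities (4) gives $Z_n'(j)\le e^{(\Delta/\tau)c_{ij}}Z_n'(i)$.

Given $\mathcal G_n$, the variable $X_{n+1}^{r,s}(i)Z_{n+1}^{r,s}(i)$ depends only on the increments in its own window. Those increments are independent of $\mathcal G_n$, so its conditional mean is at most $Z_n^{r,s}(i)$. Applying (13) conditionally,
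$$\mathbf E[X_{n+1}'(i)Z_{n+1}'(i)\mid\mathcal G_n]\le\prod_{r,s}Z_n^{r,s}(i)^{1/A}=Z_n'(i).$$

Thus $\mathbf Z'$ is a deflator for the grid $\Delta$ with costs $(\Delta/\tau)c$. All coordinates of $\mathbf Z'_0$ equal 1, and all coordinates of $\mathbf Z_N'$ are equal. So (6) gives
$$v_N\Big(\Delta,\frac\Delta\tau c\Big)\le\frac bA\sum_{r=0}^{p-1}v_N(\mathcal T^r,c).$$
Divide by $N\Delta$ and let $N\to\infty$. By Lemma 1, the right side tends to $\frac{pb\tau}{A\Delta}g(\mathcal T,c)=g(\mathcal T,c)$. This proves (7).

*Step 2: arbitrary gaps in continuous time.* Round each gap up to a multiple of $\Delta/b$. The resulting calendar $\mathcal T_b$ has gaps at most $\Delta$ and mean gap $\tau_b\ge\tau$, and $\tau_b\to\tau$ as $b\to\infty$. Step 1 and monotonicity in the costs give
$$g(\mathcal T_b,c)\ge g\big(\Delta,(\Delta/\tau_b)c\big)\ge g\big(\Delta,(\Delta/\tau)c\big).$$

The price relatives on $\mathcal T_b$ can be realized as $\mathbf X_ne^{\chi_n}$. Here the $\mathbf X_n$ are price relatives on $\mathcal T$, and the $\chi_n$ are independent increments of lengths at most $\Delta/b$, independent of $\mathbf X$. By (11), the wealth of a policy on $\mathcal T_b$ is at most $\exp(\sum_{n\le N}\|\chi_n\|_\infty)$ times the wealth that the same matrices produce from $\mathbf X$. Conditionally on $(\chi_n)$, those matrices form a policy on $\mathcal T$. Hence
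$$v_N(\mathcal T_b,c)\le v_N(\mathcal T,c)+N\omega_b,\qquad\omega_b=\sup_{t\le\Delta/b}\mathbf E\|\mathbf Y_t\|_\infty .$$
An integrable Lévy process is continuous in $L^1$, so $\omega_b\to0$. Lemma 1 gives $\tau_bg(\mathcal T_b,c)\le\tau g(\mathcal T,c)+\omega_b$, and (7) follows as $b\to\infty$.

Finally, (8) follows from (7) and (3). ∎

### A lemma on runs of large returns

The deflators for Theorems 2 and 3 share one construction. Fix a calendar with gaps $d_n=t_n-t_{n-1}$ and smallest gap $d$. Fix also $T\ge0$ and $\eta\in(0,1)$. Let $T^+$ be the smallest distance between two dates that exceeds $T$; it exists by periodicity. For a standard Brownian motion $B$, put
$$G_n=e^{\sigma(B(t_n)-B(t_{n-1}))-\sigma^2d_n/2},\qquad\varepsilon=e^{-\eta^2\sigma^2d/2},\qquad\zeta=e^{-(1-\eta)^2\sigma^2T^+/2}\log\frac1\varepsilon .$$

**Lemma 3** *There are random variables $u_n\in\mathcal T$ and $D_n\in\{\varepsilon,1\}$, functions of $G_1,\dots,G_n$, such that $u_0=0$, $u_{n+1}\in\{u_n,t_{n+1}\}$, $0\le t_n-u_n\le T$, and*
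$$\mathbf E\big[G_{n+1}D_{n+1}\mathbf 1\{u_{n+1}\ne u_n\}\mid G_1,\dots,G_n\big]\le2\varepsilon,\qquad-\mathbf E\log D_n\le\zeta. \tag{14}$$

**Proof:** Call period $n$ *good* if $B(t_n)-B(t_{n-1})\ge(1-\eta)\sigma d_n$. Weighting by $G_n$ shifts the mean of this increment to $\sigma d_n$. The Gaussian tail bound therefore gives
$$\mathbf P(n\text{ is good})\le e^{-(1-\eta)^2\sigma^2d_n/2},\qquad\mathbf E[G_n;\ n\text{ is not good}]\le\varepsilon .$$
Define
$$(u_{n+1},D_{n+1})=\begin{cases}(u_n,1),&n+1\text{ is good and }t_{n+1}-u_n\le T,\\ (t_{n+1},\varepsilon),&n+1\text{ is good and }t_{n+1}-u_n>T,\\ (t_{n+1},1),&n+1\text{ is not good.}\end{cases}$$
Each of the last two cases contributes at most $\varepsilon$ to the first expectation in (14).

If $D_n=\varepsilon$, then some date lies more than $T$ before $t_n$, and all periods between the last such date and $t_n$ are good. This is a nonrandom set of periods with total length at least $T^+$. By independence, $\mathbf P(D_n=\varepsilon)\le e^{-(1-\eta)^2\sigma^2T^+/2}$. ∎

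### Proof of Theorem 2

For $\tau>0$, the upper bound is (8). A market with one asset gives the value 0.

For the remaining lower bounds, take $T=\Delta$ in Lemma 3. Choose $T_0$ and $\eta$ with $\Delta<T_0<(1-\eta)^2T^+$. Consider $m$ independent stocks with
$$Y_t(i)=\sigma B_i(t)-\sigma^2t/2,\qquad\sigma^2=2\log m/T_0 .$$
As $m\to\infty$, we have $\varepsilon\to0$ and $m\zeta=O(\log m)\,m^{1-(1-\eta)^2T^+/T_0}\to0$.

*The grid.* Let $\bar X$ be the average of the $m$ price relatives over a period of length $\Delta$. Rebalancing to equal weights gives $\Delta\, g(\Delta,\ell')\ge\mathbf E\log\bar X-\ell'$.

Choose $q\in(1,2]$ with $q\Delta<T_0$. Independent centered variables satisfy $\mathbf E|\sum U_i|^q\le2\sum\mathbf E|U_i|^q$ [2]. Therefore
$$\mathbf E|\bar X-1|^q\le4m^{1-q}\,\mathbf EX(1)^q=4m^{(q-1)(q\Delta/T_0-1)}.$$
So $\mathbf E|\bar X-1|$ and $\mathbf P(\bar X<\frac12)$ are $O(m^{-\kappa})$ for some $\kappa>0$.

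On $\{\bar X\ge\frac12\}$, use $\log\bar X\ge-2|\bar X-1|$. On the complement, use $\log\bar X\ge\log X(1)-\log m$, whose right side has $L^2$ norm $O(\log m)$. The Cauchy–Schwarz inequality then gives $\liminf_m\mathbf E\log\bar X\ge0$. Hence
$$\liminf_{m\to\infty}g(\Delta,\ell')\ge-\ell'/\Delta. \tag{15}$$

*The calendar, when $\tau>0$.* Apply Lemma 3 to each stock, and put $W_n=\prod_{s\le n}\prod_jD_s(j)$. For a date $t$, let $J(t)=\min\{j\ge0:f^j(0)\ge t\}$. Then $J$ is nondecreasing and $J(t)/t\to1/\tau$. Since $f$ is nondecreasing, $J(t')\le J(t)+1$ for any dates $t\le t'\le t+\Delta$. Define
$$Z_n(i)=\rho^{-n}e^{\ell J(u_n(i))}W_n,\qquad\rho=1+2\varepsilon e^{2\ell}.$$
We have $J(t_n)-1\le J(u_n(i))\le J(t_n)$ for every $i$, which gives (4).

To check (5), discard the factors $D_{n+1}(j)\le1$ with $j\neq i$. On $\{u_{n+1}(i)=u_n(i)\}$ the factor $e^{\ell J}$ is unchanged, and the price relative has mean 1. On the complement, that factor grows by at most $e^{2\ell}$, because all gaps are at most $\Delta$ and so $J(t_{n+1})\le J(u_n(i))+2$. By (14),
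$$\mathbf E[X_{n+1}(i)Z_{n+1}(i)\mid\mathcal F_n]\le\rho^{-1}(1+2\varepsilon e^{2\ell})Z_n(i)=Z_n(i).$$

Now (6) gives $v_N(\mathcal T,\ell)\le N\log\rho-\ell(J(t_N)-1)+Nm\zeta$. Since $N\le t_N/d$,
$$g(\mathcal T,\ell)\le-\frac\ell\tau+\frac{\log\rho+m\zeta}{d}\longrightarrow-\frac\ell\tau. \tag{16}$$
Together with (15), this proves the formula for $\tau>0$.

*The calendar, when $\tau=0$.* Let $Q_n$ count the gaps longer than $\Delta$ among the first $n$. Every $u(i)$ is reset at the end of such a gap. By (14), $Z_n(i)=(2\varepsilon)^{-Q_n}W_n$ is a deflator. Each cycle of the calendar contains such a gap, so once $2\varepsilon<1$,
$$g(\mathcal T,\ell)\le\frac{\log(2\varepsilon)}{t_p}+\frac{m\zeta}d\longrightarrow-\infty .$$
Together with (15), this shows that the supremum is infinite. ∎

### Proof of Corollaries 1 and 2

By Theorem 2, the comparison in Corollary 1 holds exactly when $\tau=\Delta$. The steps of the orbit $f^j(0)$ are eventually periodic and at most $\Delta$. So $\tau=\Delta$ forces them to equal $\Delta$ from some point on, which gives the progression.

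Conversely, suppose that $\mathcal T$ contains $a,a+\Delta,a+2\Delta,\dots$. By periodicity no gap exceeds $\Delta$, so $f^{j_0}(0)\ge a$ for some $j_0$. Monotonicity of $f$ gives $f^{j_0+j}(0)\ge a+j\Delta$, and hence $\tau=\Delta$.

For Corollary 2, the function $\phi(t)=g(\Delta,tc)$ is convex by Lemma 1. Thus $\phi(0)-\phi(t)\le t(\phi(0)-\phi(1))$ for $t\ge1$. Take $t=\Delta/\tau$ and use (7).

In the markets used for Theorem 2, Jensen's inequality gives $g(\Delta,0)\le0$, so $g(\Delta,0)\to0$ by (15). Then (15) and (16), with $\ell'=\ell$, show that the factor cannot be reduced. ∎

### Proof of Theorem 3

The bond is asset 0, and the costs are given by (1) with $\ell_0=0$.

*Upper bound.* Apply Lemma 3 to stock $j$, with its own volatility and with $T_j=\delta\lfloor H_j/\delta\rfloor$. Then $T_j^+=H_j(\delta)$. Denote the resulting constants by $\varepsilon_j$ and $\zeta_j$.

By hypothesis, either $T_j=0$ or $T_j<H_j$. So there is $\mu_j'>\mu_j$ with $\mu_j'T_j\le\ell_j$. Define
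$$Z_n(0)=\prod_{s\le n}\prod_jD_s(j),\qquad Z_n(j)=Z_n(0)\exp\Big(\frac{\ell_j}2-\mu_j'\big(t_n-u_n(j)\big)\Big). \tag{17}$$
Then $|\log(Z_n(j)/Z_n(0))|\le\ell_j/2$, which gives (4) for all pairs of assets.

Condition (5) holds for the bond because $D\le1$. For stock $j$, (14) gives
$$\mathbf E[X_{n+1}(j)Z_{n+1}(j)\mid\mathcal F_n]\le e^{\mu_j\delta}\big(e^{-\mu_j'\delta}+2\varepsilon_je^{\ell_j}\big)Z_n(j),$$
which is at most $Z_n(j)$ for large $\sigma$.

By (6), $\delta\,g(\delta,c)\le\sum_j\zeta_j$. Letting $\sigma\to\infty$ and then $\eta\downarrow0$ gives
$$\limsup_{\sigma\to\infty}\frac2{\sigma^2}\log g(\delta,c)\le-\min_jw_jH_j(\delta).$$

*Lower bound.* The investor may ignore all stocks but one. So it suffices to treat a single stock, whose volatility we again call $\sigma$. Write $T=H(\delta)$, and define $h>0$ by $e^{\mu T-\ell}=1+2h$.

Trade only at multiples of $T$, using the matrix $\Pi$ whose two rows both equal $(1-\beta,\beta)$. Let $L=x(0)+e^{-\ell/2}x(1)$ be the liquidation value, which is within a constant factor of the wealth. After the trade, $z(0)=(1-\beta)L$ and $z(1)\ge\beta e^{-\ell/2}L$. Over the next interval, $L$ is therefore multiplied by at least
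$$1-\beta+\beta(1+2h)G,\qquad G\overset{d}{=}e^{\sigma B(T)-\sigma^2T/2}.$$

Fix $\eta>0$ and put $K=e^{(1+\eta)\sigma^2T/2}$. Then $\mathbf E[G;\,G\le K]=\mathbf P(B(T)\le\eta\sigma T/2)\to1$. Let $V=(1+2h)G\mathbf 1\{G\le K\}-1$. For large $\sigma$,
$$V\ge-1,\qquad\mathbf EV\ge h,\qquad\mathbf EV^2\le CK,\quad\text{where }C=1+(1+2h)^2 .$$
Take $\beta=h/(2CK)\le\frac12$. Since $\log(1+x)\ge x-x^2$ for $x\ge-\frac12$,
$$T\,g(\delta,c)\ge\mathbf E\log(1+\beta V)\ge\beta h-\beta^2CK=\frac{h^2}{4CK}.$$
Letting $\sigma\to\infty$ and then $\eta\downarrow0$ completes the proof. ∎

### Proof of Theorem 4

Condition (10) is sufficient by (8).

Suppose that it fails, and let $k=\lfloor\Delta/\delta\rfloor$. If $k\ge1$, choose a pair $i\ne j$ that violates the second condition in (10). If $k=0$, choose any pair $i\neq j$. Put $\ell=2c_{ij}$ and $\ell'=2c'_{ij}$. Choose $\mu$ with
$$\frac{\ell'}\Delta<\mu<\frac\ell{k\delta}$$
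such that $\ell/(\mu\delta)$ is not a positive integer. The upper restriction is dropped when $k=0$.

Let asset $i$ be the bond and asset $j$ the stock (9). The break-even time $\ell'/\mu$ is less than $\Delta$, so the exponent of Theorem 3 for $(\Delta,c')$ is $\Delta$. The exponent for $(\delta,c)$ is at least $(k+1)\delta>\Delta$. For $m=2$, it follows that $g(\Delta,c')/g(\delta,c)\to\infty$ as $\sigma\to\infty$.

For $m>2$, give every other asset the price $e^{-2\bar ct/\delta}$. Extra assets cannot reduce either growth rate, so the lower bounds remain valid. Extend the deflator (17) for $(\delta,c)$ to every asset $a$ by
$$Z_n(a)=\max\big\{e^{-c_{ai}}Z_n(i),\,e^{-c_{aj}}Z_n(j)\big\}.$$
This agrees with the given values at $a=i,j$, and it satisfies (4) by the triangle inequality. For each new asset $a$,
$$\mathbf E[e^{-2\bar c}Z_{n+1}(a)\mid\mathcal F_n]\le e^{-\bar c}\,\mathbf E[Z_{n+1}(i)\mid\mathcal F_n]\le e^{-\bar c}Z_n(i)\le Z_n(a).$$
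So (5) holds. Since $Z_N(a)\ge e^{-\bar c}Z_N(i)$, the upper bound on $g(\delta,c)$ is unchanged. ∎

### Proof of Theorem 5

If $\delta_i$ divides $\delta_j$, then $g(\delta_i,c)\ge g(\delta_j,c)$. So the condition is necessary.

Conversely, assume the condition. For each $j$, choose $H_j\in(0,\delta_j)$ so that $[H_j,\delta_j)$ contains no multiple of any $\delta_i$. Give stock $j$ the drift $\mu_j=\ell/H_j$, where $\ell=\log\frac{1+\lambda}{1-\lambda}$.

Then $H_j(\delta_i)=\delta_j$ if $\delta_i$ divides $\delta_j$, and $H_j(\delta_i)>\delta_j$ otherwise. There are finitely many pairs, so for some $\theta>0$ we have $H_j(\delta_i)\ge(1+\theta)\delta_j$ in all cases of the second kind.

Choose $1<e_1<\dots<e_n<1+\theta$, and put $w_j=e_j/\delta_j$. Fix $i$. If $\delta_i$ divides $\delta_j$, then $j\ge i$ and $w_jH_j(\delta_i)=e_j\ge e_i$, with equality at $j=i$. Otherwise $w_jH_j(\delta_i)>1+\theta>e_i$. By Theorem 3,
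$$\frac2{\sigma^2}\log g(\delta_i,c)\longrightarrow-e_i\qquad(i=1,\dots,n).$$
The required ranking therefore holds for all sufficiently large $\sigma$. ∎
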